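# The Order of the Reconstruction Threshold in Cross-Moment Microaggregation of Random Integer Microdata

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cross-moment microaggregation replaces each cluster of $k$ records with its mean and its central cross moments up to some order $r$. We determine, up to constant factors, how large $k$ must be for this summary to prevent reconstruction by an intruder without side knowledge. We assume that $r\geqslant2$ is fixed, that $k$ and the number $d$ of attributes are large, and that the attributes are independent, bounded, nondegenerate integer variables. If the published statistics have error $\tau/\sqrt k$, with $\tau$ zero or below a small constant, the threshold is of order
$$d^{\,r-1}\min\{\log(1/\tau),\log d\}.$$
Below it, with probability $1-e^{-\Omega(kd)}$, every integer table that fits the statistics reproduces the cluster with arbitrarily small mean squared error. This holds up to the order of the records and, for even $r$, up to reflecting records through the population mean. Above it, for exact or Laplace-perturbed statistics and $k$ subexponential in $d$, no intruder does appreciably better than guessing that mean. Earlier noise-tolerant attacks on comparable cluster sizes required knowing all attributes but one. Our attack is an exhaustive search, so the results are information-theoretic.

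**Index Terms**

Microaggregation, Cross moments, Reconstruction attacks, Tensor decomposition.

## 1 Introduction

Microaggregation protects a data set by splitting it into clusters of at least $k$ records and publishing a summary of each cluster. The classical summary is the centroid, which discards the variability within the cluster. Parra-Arnau, Domingo-Ferrer and Soria-Comas [14] proposed adding the covariance, the coskewness and, in general, higher cross moments. They bounded the sensitivities of the first of these statistics and perturbed them with Laplace noise. They count a larger $k$ as protection additional to the noise, and they also evaluate noise-free versions.

This leaves a basic question open. Each new moment makes the summary more useful, but enough moments describe the cluster completely. How many moments, and how accurate, can be published before aggregation stops hiding the records? The same question arises for synthetic data designed to preserve within-cluster moments [8] and for marginal tables.

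Known answers are partial. Reconstruction attacks reach about $d^{r-1}$ records, but only when the intruder already holds all attributes except one. Without side knowledge, the guarantees we know of that tolerate noise or discrete data come from tensor decomposition, and they stop at about $d^{r/2}$ records.

### 1.1 Contribution and Plan of this Paper

We find the order of the threshold for random integer data. The attributes are independent, take values in $\{0,\dots,\Lambda\}$, and each gives probability at least $p_0$ to two consecutive values. The parameters $r,\Lambda,p_0$ are fixed, and $k,d$ are large. We write the error of the published statistics as $\tau/\sqrt k$, so that $\tau$ compares it with the sampling error, and we put
$$b(\tau,d)=\min\{\log(1/\tau),\log d\},\qquad b(0,d)=\log d .$$
Our contributions are the following.

- If $\tau\leqslant c$ and $k\leqslant c\,d^{r-1}b(\tau,d)$, then with probability at least $1-e^{-ckd}$ every integer table that fits the statistics is close to the true cluster (Theorem 8). The constant $c$ depends on the accuracy required. For odd $r$, the two tables agree in all but a prescribed fraction of their entries, after reordering. For even $r$, closeness holds up to reflecting records through the population mean.
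- If $k\geqslant C\,d^{r-1}b(\tau,d)$ and $k\leqslant e^{d/C}$, then exact or Laplace-perturbed moments permit no reconstruction appreciably better than the trivial one (Theorem 9).
- The first result holds simultaneously for all clusters in its size range that can be formed from exponentially many records, provided the exponent is a small multiple of $d$ (Corollary 10). In that regime, no clustering algorithm avoids it.

For example, the exact mean, covariance and coskewness expose clusters of up to order $d^2\log d$ records, and no more. Such a cluster has more entries than there are published numbers, by a factor of order $\log d$.

Section 2 fixes the notation and recalls some probabilistic tools. Section 3 reviews related work. Section 4 proves the two theorems, Section 5 draws consequences for anonymization, and Section 6 concludes.

## 2 Notation and Background

Logarithms are natural. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, $\langle t\rangle$ for the distance from $t$ to the nearest integer, and $\mathbf e(t)=\exp(2\pi\sqrt{-1}\,t)$. Subtracting a scalar from a vector means subtracting it from every coordinate. Entropy, mutual information and relative entropy are denoted by $H$, $I$ and $\mathrm{KL}$. All constants may depend on $r$, $\Lambda$ and $p_0$.

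### 2.1 Cross-Moment Microaggregation

A *cluster* is a matrix $\mathcal C=[x_{ij}]\in\{0,\dots,\Lambda\}^{k\times d}$ whose rows $x_i$ are the records. Let $\bar x_j$ be the sample mean of attribute $j$. For a multiset $T$ of attributes, the central cross moment is
$$m_T=\frac1k\sum_{i=1}^k\prod_{j\in T}(x_{ij}-\bar x_j).$$
The $(r-1)$-microaggregation of [14] publishes the means and, up to normalization, the $m_T$ with $2\leqslant|T|\leqslant r$. Our attack uses the following families of these statistics: the $d$ means, the $d$ variances and, for each $s=2,\dots,r$, the $m_T$ with $T$ a set of $s$ distinct attributes.

**Definition 1 (Discrepancy).** The discrepancy $\mathrm{err}(\mathcal C,\mathcal C')$ is the maximum, over these families, of the root mean square difference between the statistics of $\mathcal C$ and those of $\mathcal C'$.

### 2.2 Data Model and Disclosure

**Definition 2 (Random cluster).** A law on $\{0,\dots,\Lambda\}$ is *admissible* if two consecutive integers each have probability at least $p_0$. A *random cluster* has independent entries, and those of column $j$ follow an admissible law $p_j$ with mean $\mu_j$ and variance $v_j$. We write $\mu=(\mu_1,\dots,\mu_d)$.

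An admissible law has variance at least $p_0/2$ and no atom above $1-p_0$. If $x$ follows it, then $|\mathrm E\,\mathbf e(tx)|^2\leqslant1-4p_0^2\sin^2(\pi t)$, and hence
$$|\mathrm E\,\mathbf e(tx)|\leqslant\exp\left(-8p_0^2\langle t\rangle^2\right).\tag{1}$$

Moments ignore the order of the records. We therefore measure reconstruction error by
$$\mathrm{SSE}(\mathcal C,\mathcal C')=\min_\pi\sum_i\|x_i-x'_{\pi(i)}\|^2,$$
where $\pi$ ranges over permutations. We write $\mathrm{SSE}_\pm$ when the minimization may also replace any $x'_i$ with its reflection $2\mu-x'_i$.

**Definition 3 (Exposure).** A cluster $\mathcal C$ is *$(\tau,\eta)$-exposed* if every $\mathcal C'\in\{0,\dots,\Lambda\}^{k\times d}$ with $\mathrm{err}(\mathcal C,\mathcal C')\leqslant\tau/\sqrt k$ satisfies $\mathrm{SSE}(\mathcal C,\mathcal C')\leqslant\eta kd$ when $r$ is odd, and $\mathrm{SSE}_\pm(\mathcal C,\mathcal C')\leqslant\eta kd$ when $r$ is even.

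Suppose that the statistics of an exposed cluster are published with root mean square error at most $\tau/(2\sqrt k)$ in each family. The errors may be chosen adversarially. By the triangle inequality, the table that best fits the release is within discrepancy $\tau/\sqrt k$ of the cluster. Finding this table requires no knowledge of any record or of the laws $p_j$.

### 2.3 Probabilistic Tools

We use five known facts. The first two can be found in [5].

**(F1)** For laws $P,P'$ and an event $A$, $\mathrm{KL}(P\|P')\geqslant P(A)\log(1/P'(A))-\log2$.

**(F2)** An integer variable of variance $w$ has entropy at most $\frac12\log(2\pi e(w+1/12))$. A random vector of length $k$ over a fixed finite alphabet that differs from a fixed vector in at most $\delta k$ coordinates on average has entropy at most $k\,g(\delta)$, where $g(\delta)\to0$ as $\delta\to0$.

**(F3)** Let $Z$ be a bounded integer variable of variance $w$ that takes two consecutive values with probabilities bounded below. The sum $Z_L$ of $L$ independent copies satisfies $H(Z_L)\geqslant\frac12\log(2\pi eLw)-o(1)$ as $L\to\infty$, uniformly over laws obeying the same bounds.

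Indeed, a bound of the form (1) makes the Fourier proof of the local limit theorem [15, Ch. VII] uniform. Let $\hat Z_L$ be the standardized sum and $\varphi$ the normal density. For each $\delta>0$ and all large $L$, that theorem gives $H(Z_L)-\frac12\log(Lw)\geqslant-\mathrm E\log(\varphi(\hat Z_L)+\delta)$. Now apply the central limit theorem and let $\delta\to0$.

**(F4)** If $x$ has $k$ independent coordinates and $\mathrm P\{x\in\mathcal B\}\geqslant e^{-\beta k}$, the expected Hamming distance from $x$ to $\mathcal B$ is at most $k\sqrt{\beta/2}$. This follows from the bounded differences inequality [3].

**(F5)** (Vershynin [17].) Let $X$ be the tensor product of $s$ independent vectors in $\mathbb R^D$ whose coordinates are independent, centered, bounded and of unit variance. For every matrix $A$ and $0\leqslant t\leqslant\|A\|_{\mathrm F}$,
$$\mathrm P\big\{\big|\,\|AX\|-\|A\|_{\mathrm F}\big|\geqslant t\big\}\leqslant2\exp\left(-\frac{c\,t^2}{sD^{s-1}\|A\|_{\mathrm{op}}^2}\right),$$
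where $c>0$ depends only on the bound on the coordinates.

## 3 State of the Art

### 3.1 Reconstruction Attacks

Dinur and Nissim [7] showed that random subset sums with error $o(\sqrt k)$ reveal almost all of $k$ secret bits. Kasiviswanathan, Rudelson, Smith and Ullman [12] extended this to $r$-way marginal tables, for $k$ up to $d^{r-1}$ apart from logarithmic factors. Their intruder knows all attributes of all records except one secret column. This makes the problem linear and the attack efficient.

Without that knowledge the equations are polynomial. Reconstruction of whole records from tables has been demonstrated experimentally, for instance in [6]. That integrality can gain a logarithmic factor over the number of equations is familiar, in the linear case, from coin weighing [10].

### 3.2 Recovering Points from Moments

For exact moments of order $r\geqslant3$, generic symmetric tensors have a unique decomposition below the parameter count, with three exceptions [4]. Edidin and Katz [9] conjectured the corresponding finiteness statement for unweighted points and $r=3$. Such statements exclude an unspecified algebraic set, which might contain every table over a fixed alphabet. They also give no quantitative tolerance to noise.

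Algorithms that tolerate noise reach order $d^{\lfloor(r-1)/2\rfloor}$ components for perturbed data [2], and $d^{3/2}$ up to logarithms for random data and $r=3$ [13]. Wein [18] gives evidence that about $d^{r/2}$ is a limit for efficient algorithms. For $r=2$, Gaussian noise and $k$ proportional to $d$, simulations and mean-field calculations predict a phase in which a discrete factor can be recovered [1].

Our proof borrows two ideas. Lemma 4 adapts the argument with which Rao and Yehudayoff [16] proved anticoncentration of inner products of weak sources. Proposition 7 uses the tensorization of maximal correlation [19], and its conclusion is in the spirit of the Friedgut–Kalai–Naor theorem [11].

## 4 Reconstruction of a Cluster from its Cross Moments

We set aside a small fraction of the attributes as a *base*. For any other column $y$, the moments that involve $y$ and $r-1$ base attributes form a vector $\sum_iy_i\phi_i$, where $\phi_i$ depends on the base of record $i$. A competing table must supply a column $y'$ with $\sum_iy'_i\phi'_i\approx\sum_iy_i\phi_i$.

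Section 4.1 shows that the $\phi_i$ satisfy few approximate integer relations. Section 4.2 deduces that, whatever the competing base is, the column $y'$ is either close to a fixed signed permutation of $y$ or exists only with exponentially small probability. Section 4.3 takes a union bound over the competing bases, and Section 4.4 proves the converse.

### 4.1 Integer Relations among the Records

Call a random vector $h\in\{-Q,\dots,Q\}^k$ *$\beta$-diffuse* if none of its values has probability above $e^{-\beta k}$. An *admissible column* is a vector of $k$ independent entries with a common admissible law.

**Lemma 4.** For every $\beta>0$ and integer $Q\geqslant1$ there are $\delta,c_1>0$ with the following property. Let $h$ be $\beta$-diffuse and $u$ an admissible column. Let $\theta,\alpha\in\mathbb R^k$ and $0<\zeta\leqslant1/2$. Call an index $i$ *resonant* if $\langle a\theta_i\rangle<\zeta$ for some $a\in\{1,\dots,2Q\}$. If at most $\delta k$ indices are resonant, then the function
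$$G(u)=\mathrm E_h\,\mathbf e\Big(\sum_i(\theta_iu_i+\alpha_i)h_i\Big)$$
satisfies $\mathrm E_u\big(|G(u)|-e^{-c_1\zeta^2k}\big)_+\leqslant2e^{-c_1k}$.

*Proof:* For a prefix $w=(h_1,\dots,h_{i-1})$ of positive probability, let $G_w$ be the conditional expectation of $\mathbf e(\sum_{l\geqslant i}(\theta_lu_l+\alpha_l)h_l)$ given $w$. It depends only on $u_i,\dots,u_k$. Let $q_a$ be the conditional probability that $h_i=a$, and put $z_a=\mathbf e((\theta_iu_i+\alpha_i)a)\,G_{wa}$. Then
$$|G_w|^2=\Big|\sum_aq_az_a\Big|^2=\sum_aq_a\Big(|z_a|^2-\frac12\sum_{a'}q_{a'}|z_a-z_{a'}|^2\Big).\tag{2}$$
Assign to $z_a$ the angle $2\pi(\theta_iu_i+\alpha_i)a+\arg G_{wa}$, with $\arg0=0$.

Fix a value of $h$. Call $i$ a *fork* if $a=h_i$ has $q_a\leqslant1/2$. In that case the most likely other value $a'$ has $q_{a'}\geqslant1/(4Q)$. Call the fork a *hit* if the angles of $z_a$ and $z_{a'}$ are at least $\pi\zeta$ apart on the circle. At a hit, $|z_a-z_{a'}|\geqslant|z_a|\sin(\pi\zeta)\geqslant2\zeta|z_a|$. Iterating (2) gives
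$$|G(u)|^2\leqslant\mathrm E_h\big(1-\zeta^2/(2Q)\big)^{N(h,u)},$$
where $N(h,u)$ is the number of hits.

A value of $h$ is determined by the positions of its forks and its entries there. For small $\delta$, at most $e^{\beta k/2}$ values therefore have fewer than $2\delta k$ forks. Their total probability is at most $e^{-\beta k/2}$.

Any other value has at least $\delta k$ nonresonant forks. Reveal $u_k,u_{k-1},\dots,u_1$ in this order. When we reach a nonresonant fork $i$, the numbers $G_{wa}$ and $G_{wa'}$ are already known. Increasing $u_i$ by one changes the angle between $z_a$ and $z_{a'}$ by $2\pi\theta_i(a-a')$, which is at least $2\pi\zeta$ away from $2\pi\mathbb Z$. Hence one of any two consecutive values of $u_i$ produces a hit, and a hit has conditional probability at least $p_0$. By the Chernoff bound, $N\geqslant p_0\delta k/2$ except with probability $e^{-p_0\delta k/8}$.

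Put $B(u)=\mathrm P_h\{N(h,u)<p_0\delta k/2\}$. We have shown that
$$|G(u)|\leqslant e^{-p_0\delta\zeta^2k/(8Q)}+\sqrt{B(u)},\qquad\mathrm E\sqrt{B(u)}\leqslant e^{-\beta k/4}+e^{-p_0\delta k/16}.$$
The lemma follows with $c_1=\min\{\beta/4,\,p_0\delta/(16Q)\}$. ■

Fix $c_0>0$, and let $\delta$ be as in Lemma 4. We say that $\psi_1,\dots,\psi_k\in\mathbb R^M$ are *$\ell$-spread* if the span of any fewer than $\ell$ of them is at distance at least $c_0\sqrt M$ from all but at most $\delta k/2$ of them.

**Lemma 5.** Given $\beta,Q,c_0$, there are $\tau_0,c_2>0$ with the following property. Let $0<\tau\leqslant\tau_0$, and let $\ell$ be an integer with $1\leqslant\ell\leqslant\tau^2k$. Let $\psi_1,\dots,\psi_k$ be $\ell$-spread, let $\chi_1,\dots,\chi_k\in\mathbb R^M$, and let $h$ be $\beta$-diffuse. With probability at least $1-e^{-c_2k}$, an admissible column $u$ satisfies
$$\mathrm P_h\Big\{\Big\|\sum_ih_i(u_i\psi_i+\chi_i)\Big\|\leqslant\tau\sqrt{kM}\Big\}\leqslant\tau^{\ell/4}.$$

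*Proof:* Denote the sum by $W$, put $R=\tau\sqrt{kM}$, and let $g$ be standard Gaussian in $\mathbb R^M$. Then
$$\mathbf 1\{\|W\|\leqslant R\}\leqslant e^{\ell/2}\exp\Big(-\frac{\ell\|W\|^2}{2R^2}\Big)=e^{\ell/2}\,\mathrm E_g\,\mathbf e\Big(\frac{\sqrt\ell\,g^{\mathrm T}W}{2\pi R}\Big).$$
The probability in the statement is thus at most $e^{\ell/2}\mathrm E_g|G(u)|$. Here $G$ is the function of Lemma 4 with $\theta_i=\sqrt\ell\,g^{\mathrm T}\psi_i/(2\pi R)$ and $\alpha_i=\sqrt\ell\,g^{\mathrm T}\chi_i/(2\pi R)$. We take $\zeta=\sqrt{\ell/(\tau k)}\leqslant\sqrt\tau$.

Call a sequence of $\ell$ indices *separated* if each of its vectors $\psi_i$ is at distance at least $c_0\sqrt M$ from the span of the preceding ones. Along such a sequence, each $\theta_i$ is Gaussian given the preceding ones, with standard deviation at least $\sigma=c_0\zeta/(2\pi\sqrt\tau)$. The density of $a\theta_i$ modulo 1 is then at most $1+1/\sigma$ for every integer $a\geqslant1$. So $i$ is resonant with conditional probability at most $4Q\zeta(1+1/\sigma)\leqslant C\sqrt\tau$.

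It follows that the expected number of separated sequences of resonant indices is at most $(Ck\sqrt\tau)^\ell$. If more than $\delta k$ indices are resonant, spreadness yields at least $(\delta k/2)^\ell$ such sequences. By Markov's inequality, this happens with probability at most $(2C\sqrt\tau/\delta)^\ell$.

Applying Lemma 4 to all other $g$, we bound the probability in the statement by
$$e^{\ell/2}\Big((2C\sqrt\tau/\delta)^\ell+e^{-c_1\ell/\tau}+B'(u)\Big),$$
where $B'\geqslant0$ and $\mathrm EB'(u)\leqslant2e^{-c_1k}$. Except with probability $2e^{-c_1k/2}$, we have $B'(u)\leqslant e^{-c_1k/2}\leqslant e^{-c_1\ell/(2\tau^2)}$. For small $\tau_0$ the bound is then at most $\tau^{\ell/4}$. Since $k\geqslant\tau_0^{-2}$, we may take $c_2=c_1/4$. ■

**Proposition 6 (Few relations).** Given $\beta,Q,c_0$, there is $c_3>0$ with the following property. Let $\psi_1,\dots,\psi_k$ be independent random vectors in $\mathbb R^M$ such that
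$$\mathrm P\{\mathrm{dist}(\psi_i,V)<c_0\sqrt M\}\leqslant2e^{-c_0D}\quad\text{for every subspace }V\text{ with }\dim V<M/2.\tag{3}$$
Let $\chi_i^a\in\mathbb R^M$ be any random vectors. Let $u^1,\dots,u^D$ be admissible columns, independent of each other and of $(\psi,\chi)$. Define
$$\phi_i=(u_i^a\psi_i+\chi_i^a)_{a=1,\dots,D}\in\mathbb R^{MD}.$$
Assume $k,D\geqslant1/c_3$, $0\leqslant\tau\leqslant c_3$ and $k\leqslant c_3MD\,b(\tau,D)$. Then, with probability at least $1-e^{-c_3kD}$, at most $e^{\beta k}$ vectors $h\in\{-Q,\dots,Q\}^k$ satisfy
$$\Big\|\sum_ih_i\phi_i\Big\|\leqslant\tau\sqrt{kMD}.\tag{4}$$

*Proof:* Put $\tau_1=\max\{2\tau,D^{-1/4},k^{-1/2}\}$ and $\ell=\min\{\lceil M/2\rceil,\lfloor\tau_1^2k\rfloor\}\geqslant1$. By decreasing $c_3$ we can make $\tau_1$ as small as we need. In particular, $\ell\leqslant\delta k/4$.

If the $\psi_i$ are not $\ell$-spread, then at least $\delta k/4$ of them are close to the span of fewer than $\ell$ others. By (3), this has probability at most $4^k(2e^{-c_0D})^{\delta k/4}\leqslant e^{-c_0\delta kD/8}$. From now on we fix $\chi$ and an $\ell$-spread $\psi$.

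Let $\mathcal E$ be the event that (4) has more than $e^{\beta k}$ solutions. Suppose that $\mathrm P(\mathcal E)>e^{-c_2kD/8}$. Draw $U=(u^1,\dots,u^D)$ conditionally on $\mathcal E$, and then draw $h$ uniformly among the solutions. Independently, draw $a$ uniformly from $\{1,\dots,D\}$, and put $\omega=(a,u^1,\dots,u^{a-1})$. By the chain rule,
$$D\cdot I(h;u^a\mid\omega)=I(h;U)\leqslant k\log(2Q+1).\tag{5}$$

Given $\omega$, the law of $h$ is a mixture of uniform laws on more than $e^{\beta k}$ points, so it is $\beta$-diffuse. Let $\mathcal X_\omega$ be the exceptional set of columns that Lemma 5 assigns to this law, with parameter $\tau_1$ and offsets $\chi_i^a$. By the chain rule for relative entropy, the conditional law of $u^a$ diverges from its original law by $D^{-1}\log(1/\mathrm P(\mathcal E))\leqslant c_2k/8$ on average. Hence (F1) gives
$$\mathrm P\{u^a\in\mathcal X_\omega\}\leqslant\frac{c_2k/8+\log2}{c_2k}\leqslant\frac14 .$$

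Let $W=\sum_ih_i(u_i^a\psi_i+\chi_i^a)$. By (4) and Markov's inequality, $\|W\|\leqslant\tau_1\sqrt{kM}$ with probability at least $3/4$. The event
$$\{u^a\notin\mathcal X_\omega,\ \|W\|\leqslant\tau_1\sqrt{kM}\}$$
therefore has probability at least $1/2$. If $h$ and $u^a$ were drawn independently given $\omega$, its probability would be at most $\tau_1^{\ell/4}$. A second use of (F1) gives $I(h;u^a\mid\omega)\geqslant\frac\ell8\log(1/\tau_1)-\log2$. Together with (5), and because $\tau_1$ is small,
$$16\,k\log(2Q+1)\geqslant\ell D\log(1/\tau_1).\tag{6}$$

If $k\leqslant\sqrt D$ or $\ell=\lfloor\tau_1^2k\rfloor$, then $\ell\geqslant k/(2\sqrt D)$, and (6) fails for large $D$. Otherwise $\ell\geqslant M/2$ and $\log(1/\tau_1)\geqslant b(\tau,D)/4$. The right side of (6) is then at least $k/(8c_3)$, and (6) fails for small $c_3$. We conclude that $\mathrm P(\mathcal E)\leqslant e^{-c_2kD/8}$. ■

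The proposition allows $k$ to exceed the dimension $MD$. In that range the $\phi_i$ are linearly dependent, and it is essential that the coefficients are bounded integers.

### 4.2 Rigidity of Additive Correspondences

The next result does not involve moments. It concerns correspondences between integer columns that do not increase the second moment and under which sums can nearly be recovered.

**Proposition 7 (Rigidity).** For every $\eta>0$ there are an integer $L$ and $\beta>0$ with the following property. Let $(p_j)$ be a family of admissible laws with means $\mu_j$. For each $j$, let $\mathcal R_j$ be a set of pairs $(y,y')$ of vectors in $\{0,\dots,\Lambda\}^k$. Assume that:

(i) every $(y,y')\in\mathcal R_j$ satisfies $\|y'-\mu_j\|^2\leqslant\|y-\mu_j\|^2+\beta k$;

(ii) for all $j_1,j_2$, possibly equal, among the sums of $L$ pairs from $\mathcal R_{j_1}$ and $L$ pairs from $\mathcal R_{j_2}$, each second component occurs with at most $e^{\beta k}$ first components.

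Then there is a signed permutation matrix $\Pi$ such that, for every $j$, the set
$$\mathcal X_j=\big\{y:\ \|(y'-\mu_j)-\Pi(y-\mu_j)\|^2>\eta k\ \text{ for some }(y,y')\in\mathcal R_j\big\}$$
has probability less than $e^{-\beta k}$ under $p_j^{\otimes k}$.

*Proof:* In this proof, $o(1)$ denotes a quantity that becomes arbitrarily small, uniformly in $k$ and in the family, when we first take $L$ large and then $\beta$ small. We write $o(k)=k\,o(1)$.

Call $(j,\mathcal B,F)$ a *branch* if $p_j^{\otimes k}(\mathcal B)\geqslant e^{-\beta k}$ and $(y,F(y))\in\mathcal R_j$ for all $y\in\mathcal B$. If there is no branch, any $\Pi$ will do. Given a branch, let $x\sim p_j^{\otimes k}$, and let $Tx$ be a point of $\mathcal B$ nearest to $x$ in Hamming distance. Define
$$\hat x=\frac{x-\mu_j}{\sqrt{v_j}},\quad f(x)=\frac{F(Tx)-\mu_j}{\sqrt{v_j}},\quad A=\mathrm E\,f(x)\hat x^{\mathrm T},\quad R^2=\mathrm E\|f(x)-A\hat x\|^2 .$$
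The coordinates of $f$ are bounded, and so are the norms of the rows of $A$. By (F4), $Tx$ and $x$ differ in at most $k\sqrt\beta$ coordinates on average. Hence (i) gives
$$\|A\|_{\mathrm F}^2+R^2=\mathrm E\|f(x)\|^2\leqslant k+o(k).\tag{7}$$
The rest of the proof has three steps.

*First, all branches are close to one linear map.* Take two branches, possibly equal, and mark their data with subscripts 1 and 2. Put $\rho=p_0/(4\Lambda^2)$. Draw the coordinate pairs $(x_i,z_i)$ independently from the law
$$p_1(s)\,p_2(t)\,(1+\rho\,\hat s\,\hat t),$$
where hats denote standardization under $p_1$ and $p_2$, respectively. Since $|\rho\hat s\hat t|\leqslant1/2$, this is a probability law, and its marginals are $p_1$ and $p_2$. The variable $x_i+z_i$ satisfies the assumptions of (F3) and has variance $w=v_1+v_2+2\rho\sqrt{v_1v_2}$.

Take $L$ independent copies of $(x,z)$. Let $\Sigma$, $\Sigma_T$ and $\Sigma_F$ be the sums, over these copies, of $x+z$, of $T_1x+T_2z$ and of $F_1(T_1x)+F_2(T_2z)$. By (ii), $H(\Sigma_T\mid\Sigma_F)\leqslant\beta k$. By (F4) and (F2), $H(\Sigma-\Sigma_T)=o(k)$. Therefore (F3) gives
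$$H(\Sigma_F)\geqslant H(\Sigma)-o(k)\geqslant\frac k2\log(2\pi eLw)-o(k).$$
Let $w_i$ be the variance of coordinate $i$ of $F_1(T_1x)+F_2(T_2z)$, and put $\lambda_i=(w_i+\frac1{12L})/w$. Bounding $H(\Sigma_F)$ coordinate by coordinate with (F2), we obtain
$$\sum_i\log\lambda_i\geqslant-o(k).\tag{8}$$

We now bound the $w_i$ from above. For $S\subseteq\{1,\dots,k\}$, let $\hat f_1(S)=\mathrm E\,f_1(x)\prod_{l\in S}\hat x_l\in\mathbb R^k$, and define $\hat f_2(S)$ likewise. Expanding the joint density and using Bessel's inequality,
$$\sum_i\mathrm{Cov}\big(f_{1i}(x),f_{2i}(z)\big)=\sum_{S\neq\emptyset}\rho^{|S|}\hat f_1(S)^{\mathrm T}\hat f_2(S)\leqslant\rho\,\mathrm{tr}(A_1^{\mathrm T}A_2)+\rho^2R_1R_2 .$$
By (7), the right side is at most $\rho k+o(k)-\rho\Gamma/2$, where
$$\Gamma=\|A_1-A_2\|_{\mathrm F}^2+(1-\rho)(R_1^2+R_2^2).$$
Using (7) for the two variances as well, we get
$$\sum_i(\lambda_i-1)\leqslant o(k)-\frac{\rho\sqrt{v_1v_2}}{w}\,\Gamma .$$
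Subtract (8), and recall that $\lambda-1-\log\lambda\geqslant0$, with equality only at $\lambda=1$. It follows that
$$\|A_1-A_2\|_{\mathrm F}^2+R_1^2+R_2^2=o(k),\tag{9}$$
and that $\lambda_i=1+o(1)$ for all but $o(k)$ indices.

Let $a_i$ be row $i$ of $A_1$. By (9), $w_i=\mathrm{Var}(a_i^{\mathrm T}(x+z))+o(1)=w\|a_i\|^2+o(1)$ for all but $o(k)$ indices. Thus all but $o(k)$ indices satisfy both
$$\|a_i\|=1+o(1)\qquad\text{and}\qquad\mathrm E\big(f_{1i}(x)-a_i^{\mathrm T}\hat x\big)^2=o(1).$$
Call these indices *regular*.

*Second, this linear map is close to a signed permutation.* For regular $i$, the integer $F_{1i}(T_1x)$ differs from $a_i^{\mathrm T}x$ by a constant plus a term of mean square $o(1)$. Hence $|\mathrm E\,\mathbf e(a_i^{\mathrm T}x)|=1-o(1)$, and (1) gives $\sum_l\langle a_{il}\rangle^2=o(1)$. So $a_i$ is within $o(1)$ of an integer vector. That vector must have norm one, so it has a single nonzero entry $s_i=\pm1$, at some position $\pi(i)$.

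The integer variable $F_{1i}(T_1x)-s_ix_{\pi(i)}$ has variance $o(1)$, so it takes one value with probability $1-o(1)$. Let $n_\pi$ be the number of distinct values of $\pi$. By (F2),
$$H(F_1(T_1x))\leqslant n_\pi H(p_1)+o(k).$$
On the other hand, fixing all but one summand in (ii) shows that $F_1$ is at most $e^{\beta k}$-to-one. Therefore
$$H(F_1(T_1x))\geqslant H(T_1x)-\beta k\geqslant kH(p_1)-o(k).$$
Since $H(p_1)\geqslant p_0$, we have $n_\pi=k-o(k)$. Changing $o(k)$ rows, we obtain a signed permutation matrix $\Pi$ with $\|A_1-\Pi\|_{\mathrm F}^2=o(k)$.

*Third, this $\Pi$ works for every $j$.* Keep the first branch and $\Pi$ fixed. Suppose that some $\mathcal X_j$ has probability at least $e^{-\beta k}$. Make it the second branch, with $F_2(y)$ a partner that witnesses $y\in\mathcal X_j$. By (9) and (F4),
$$\mathrm E\big\|(F_2(T_2z)-\mu_j)-\Pi(T_2z-\mu_j)\big\|^2=o(k).$$
But the squared norm always exceeds $\eta k$. This is a contradiction for suitable $L$ and $\beta$. ■

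### 4.3 Clusters below the Threshold

**Theorem 8 (Reconstruction).** Fix $r\geqslant2$, $\Lambda$ and $p_0$. For every $\eta>0$ there is $c>0$ such that, if
$$k,d\geqslant1/c,\qquad0\leqslant\tau\leqslant c,\qquad k\leqslant c\,d^{\,r-1}b(\tau,d),$$
then a random cluster is $(\tau,\eta)$-exposed with probability at least $1-e^{-ckd}$.

*Proof:* We may assume $\eta<1$, and it suffices to obtain a constant multiple of $\eta$ in the conclusion. The constant $c$ is chosen last. For a set $T$ of $r$ attributes, put
$$S_T=\sum_i\prod_{j\in T}(x_{ij}-\mu_j)=k\sum_{T'\subseteq T}m_{T'}\prod_{j\in T\setminus T'}(\bar x_j-\mu_j),$$
where $m_\emptyset=1$ and $m_{\{j\}}=0$. Define $S'_T$ in the same way for $\mathcal C'$. All factors are bounded, so $S_T/k$ is a Lipschitz function of the statistics indexed by subsets of $T$. Averaging over $T$ shows that $\mathrm{err}(\mathcal C,\mathcal C')\leqslant\tau/\sqrt k$ implies
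$$\sum_T(S_T-S'_T)^2\leqslant C_1\tau^2k\,d^{\,r}.\tag{10}$$

Given a block size $D$, fix disjoint sets $B_1,\dots,B_{r-1}$ of $D$ attributes each. Their union is the base, and we call the other attributes *outer*. Put $M=D^{r-2}$ and
$$\psi(x)=\bigotimes_{s=1}^{r-2}(x-\mu)_{B_s}\in\mathbb R^M,\qquad\phi(x)=\psi(x)\otimes(x-\mu)_{B_{r-1}},$$
with $\psi=1$ if $r=2$. For outer $j$, the entries of $\sum_i(x_{ij}-\mu_j)\phi(x_i)$ are statistics $S_T$. No set $T$ occurs twice, even for different $j$.

The vectors $\psi(x_i)$ satisfy (3) with a constant $c_0$. This is trivial for $r=2$. For $r\geqslant3$, write $\psi$ as a diagonal matrix of products of standard deviations applied to a standardized tensor. Let $A$ be this matrix followed by the projection onto $V^\perp$. Then $\|A\|_{\mathrm F}^2\geqslant(p_0/2)^{r-2}M/2$ and $\|A\|_{\mathrm{op}}\leqslant\Lambda^{r-2}$, and (F5) with $t=\|A\|_{\mathrm F}/2$ gives (3). Thus the $\phi(x_i)$ have the form required by Proposition 6, with the columns of $B_{r-1}$ as the $u^a$.

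*We first bound $\mathrm{SSE}_\pm$, for every $r$.* Take $L$ and $\beta$ from Proposition 7. Choose $\gamma\in(0,\eta]$ with $\gamma\log(\Lambda+1)\leqslant\beta\eta/4$, and put
$$D=\lfloor\gamma d/r\rfloor,\qquad\Delta^2=C_1\tau^2k\,d^{\,r-1}/\eta .$$
Then $4L\Delta\leqslant K\tau\sqrt{kMD}$ for a constant $K$ depending on $\eta$. Apply Proposition 6 with $Q=2L\Lambda$ and with $K\tau$ in place of $\tau$. Its assumptions hold for small $c$, since $MD=D^{r-1}$ and $b(K\tau,D)\geqslant b(\tau,d)/2$. So, except with probability $e^{-c_3kD}$, at most $e^{\beta k}$ vectors $h\in\{-Q,\dots,Q\}^k$ satisfy
$$\Big\|\sum_ih_i\phi(x_i)\Big\|\leqslant4L\Delta.\tag{11}$$
Condition on a base of $\mathcal C$ with this property.

Fix one of the at most $(\Lambda+1)^{\gamma kd}$ possible bases of $\mathcal C'$. For outer $j$, let $\mathcal R_j$ consist of the pairs $(y,y')$ that satisfy condition (i) of Proposition 7 and
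$$\Big\|\sum_i(y_i-\mu_j)\phi(x_i)-\sum_i(y'_i-\mu_j)\phi(x'_i)\Big\|\leqslant\Delta.\tag{12}$$
If two sums as in condition (ii) have the same second component, the difference $h$ of their first components satisfies (11). Hence (ii) holds. Proposition 7 provides $\Pi$ and sets $\mathcal X_j$, which depend only on the two bases.

The outer columns of $\mathcal C$ are independent of each other and of the base. The probability that $\eta d$ or more of them lie in their sets $\mathcal X_j$ is therefore at most $2^de^{-\beta\eta kd}$. Summing over the bases of $\mathcal C'$ gives at most $e^{-\beta\eta kd/2}$, since $k$ is large.

Outside this event, consider any $\mathcal C'$ with $\mathrm{err}(\mathcal C,\mathcal C')\leqslant\tau/\sqrt k$. For each outer $j$, let $y$ and $y'$ be column $j$ of the two tables. By (10), inequality (12) fails for at most $\eta d$ columns. Moreover, $\|y-\mu_j\|^2/k$ equals the sample variance plus $(\bar x_j-\mu_j)^2$. So for small $c$, condition (i) also fails for at most $\eta d$ columns.

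Discard these columns, the base, and the columns with $y\in\mathcal X_j$. These are at most $4\eta d$ in total. Every remaining column satisfies $\|(y'-\mu_j)-\Pi(y-\mu_j)\|^2\leqslant\eta k$, and a discarded column contributes at most $4\Lambda^2k$. Therefore
$$\mathrm{SSE}_\pm(\mathcal C,\mathcal C')\leqslant(1+16\Lambda^2)\,\eta kd .$$
This proves the theorem for even $r$.

*We now remove the reflections when $r$ is odd.* By the first part, we may assume that every $\mathcal C'$ within the given discrepancy has $\mathrm{SSE}_\pm\leqslant\eta_1kd$, where $\eta_1\leqslant\eta$ will be chosen below. After reordering its rows,
$$x'_i-\mu=s_i(x_i-\mu)+\xi_i,\qquad s_i=\pm1,\qquad\sum_i\|\xi_i\|^2\leqslant\eta_1kd.\tag{13}$$
Call $(s,\xi)$ the *pattern* of $\mathcal C'$. If fewer than $\eta k$ signs are negative, then $\mathrm{SSE}\leqslant(1+\Lambda^2)\eta kd$, as required. It remains to exclude the other patterns.

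Given $s$, each $\xi_{ij}$ lies in a fixed coset of $\mathbb Z$ and satisfies $|\xi_{ij}|\leqslant2\Lambda$. It is determined unless $|\xi_{ij}|\geqslant1/2$, and this occurs at most $4\eta_1kd$ times. So there are at most $2^ke^{\nu kd}$ patterns, where $\nu\to0$ as $\eta_1\to0$.

Fix a pattern with at least $\eta k$ negative signs, and let (13) define $\mathcal C'$ as a function of $\mathcal C$. We claim that (10) has probability at most $e^{-\kappa kd}$, where $\kappa>0$ depends on $\eta$ but not on $\eta_1$, provided $\eta_1/\eta$ is small. Choosing $\eta_1$ so that also $\nu\leqslant\kappa/2$ then completes the proof by a union bound.

To prove the claim, take $D=\lfloor d/(2r)\rfloor$, so that at least $d/2$ attributes are outer. Choose a set $J$ of $t=\lceil\eta k/2\rceil$ rows with $s_i=-1$ and $\|\xi_i\|^2\leqslant2\eta_1d/\eta$. Since $r$ is odd, a row $i\in J$ contributes
$$(x_{ij}-\mu_j)\phi(x_i)+(x_{ij}-\mu_j-\xi_{ij})\phi(x_i-\xi_i)$$
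to the vector $W_j$ of differences $S_T-S'_T$ associated with an outer attribute $j$. The coefficient of $x_{ij}$ is $\phi_i^*=\phi(x_i)+\phi(x_i-\xi_i)$.

The $\phi_i^*$ have the form required by Proposition 6, with multipliers $\psi_i^*=\psi(x_i)+\psi(x_i-\xi_i)$. For small $\eta_1/\eta$,
$$\|\psi_i^*-2\psi(x_i)\|\leqslant(r-2)\|\xi_i\|(3\Lambda\sqrt D)^{r-3}\leqslant c_0\sqrt M,$$
so the $\psi_i^*$ satisfy (3). Put $\Delta_*^2=4C_1\tau^2k\,d^{r-1}$. Apply Proposition 6 to the rows of $J$, with $Q=\Lambda$, with $\beta=p_0/2$, and with a constant multiple of $\tau$ in place of $\tau$. Except with probability $e^{-c_3tD}$, at most $e^{p_0t/2}$ vectors $h\in\{-\Lambda,\dots,\Lambda\}^J$ satisfy $\|\sum_{i\in J}h_i\phi_i^*\|\leqslant2\Delta_*$.

Condition on such a base and on the rows outside $J$. At most $e^{p_0t/2}$ values of $(x_{ij})_{i\in J}$ give $\|W_j\|\leqslant\Delta_*$, and each has probability at most $(1-p_0)^t$. The events $\|W_j\|\leqslant\Delta_*$ are thus independent, with probabilities at most $e^{-p_0t/2}$. Inequality (10) requires at least $d/4$ of them to occur. Its probability is therefore at most $e^{-c_3tD}+2^de^{-p_0td/8}$, which proves the claim. ■

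For even $r$, the reflections can often be dropped too. Suppose that $\langle2\mu_j\rangle\geqslant\alpha$ for at least $\alpha d$ attributes. A reflected record then contributes at least $\alpha^3d$ to $\mathrm{SSE}_\pm$, so at most $\eta k/\alpha^3$ records are reflected. This covers binary attributes whose frequencies are bounded away from $0$, $1/2$ and $1$.

### 4.4 Clusters above the Threshold

Guessing $\mu$ for every record gives expected error $k\sum_jv_j$. The next result shows that, above the threshold, the release barely improves on this guess. Its proof is a standard information count.

**Theorem 9 (Converse).** Fix $r\geqslant2$, $\Lambda$ and $p_0$. For every $\eta>0$ there is $C$ with the following property. Assume $d\geqslant2$, $0\leqslant\tau\leqslant1/2$ and
$$C\,d^{\,r-1}b(\tau,d)\leqslant k\leqslant e^{d/C}.$$
Publish the means and all central moments up to order $r$ of a random cluster $\mathcal C$, adding to each an independent Laplace noise of standard deviation $\tau/\sqrt k$. Then every real $k\times d$ matrix $\mathcal C'$ computed from the release and the laws $p_j$ satisfies
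$$\mathrm E\,\mathrm{SSE}_\pm(\mathcal C,\mathcal C')\geqslant(1-\eta)\,k\sum_jv_j .$$

*Proof:* The release $Y$ contains at most $rd^r$ statistics. Changing one record changes each statistic by $O(1/k)$, so each has variance $O(1/k)$ by the Efron–Stein inequality [3]. For $\tau>0$, compare the differential entropy of each noisy statistic with that of its noise. This gives $I(\mathcal C;Y)=O(d^r\log(1/\tau))$.

The statistics are also functions of at most $rd^r$ integer power sums in $[0,k\Lambda^r]$. Hence $I(\mathcal C;Y)=O(d^r\log k)$ for every $\tau$. By the lower bound on $k$, the smaller of these two estimates is an arbitrarily small multiple of $kd$ when $C$ is large.

Let $Z$ be $\mathcal C'$ after the optimal reordering and reflections. That choice has entropy at most $k\log(2k)\leqslant2kd/C$. Since the entries of $\mathcal C$ are independent,
$$\sum_{i,j}I(x_{ij};Z_{ij})\leqslant I(\mathcal C;Z)\leqslant I(\mathcal C;Y)+2kd/C .$$
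By Pinsker's inequality, $\mathrm{Var}\,\mathrm E[x_{ij}\mid Z_{ij}]\leqslant\frac{\Lambda^2}2I(x_{ij};Z_{ij})$. Consequently,
$$\mathrm E(x_{ij}-Z_{ij})^2\geqslant v_j-\frac{\Lambda^2}2I(x_{ij};Z_{ij}).$$
Summing over the entries and using $v_j\geqslant p_0/2$ finishes the proof. ■

The two theorems apply to the same mechanism. By Chebyshev's inequality, this Laplace noise has root mean square at most $2\tau/\sqrt k$ in every family with probability $1-O(1/d)$. Theorem 8, with $4\tau$ in place of $\tau$, then covers the best-fitting table.

## 5 Consequences for Anonymization

Microaggregation algorithms choose their clusters after inspecting the data, so the records of a cluster are not independent. The failure probability in Theorem 8 is small enough to cover every such choice, as well as some dependence among the attributes.

**Corollary 10 (Arbitrary clustering).** Let $c$ be the constant of Theorem 8, and assume $d\geqslant1/c$ and $0\leqslant\tau\leqslant c$. Let a data set consist of $n$ independent records whose law has density at most $B$ with respect to a product of admissible laws with mean vector $\mu$. If $nB\leqslant e^{cd/2}$, then with probability at least $1-3e^{-d/2}$, every set of $k$ records with
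$$1/c\leqslant k\leqslant c\,d^{\,r-1}b(\tau,d)$$
is $(\tau,\eta)$-exposed.

*Proof:* For a given $k$, the probability that some set is not exposed is at most $n^kB^ke^{-ckd}\leqslant e^{-ckd/2}$. Sum over $k\geqslant1/c$. ■

Three observations follow, all within this data model and size range.

First, the cluster size gives no protection against reconstruction by a computationally unbounded intruder. Any mechanism that prevents reconstruction must distort some family of statistics by a constant fraction of the sampling error. This does not contradict the differential privacy analysis of [14], whose noise is far larger in this regime. Nor does it bear on the experiments there, which use at most four attributes.

Second, the results limit synthetic data. A synthetic cluster with the same size and domain that preserves the statistics within discrepancy $\tau/\sqrt k$ is itself a near copy of the original, in the sense of Definition 3. No search is needed in that case.

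Third, the results extend to marginal tables. Each statistic of order at most $r$ is a Lipschitz function of the cell frequencies of one $r$-way table. So Theorem 8 applies, with another constant, when all cell counts of these tables are published with error at most $\tau\sqrt k$.

## 6 Conclusions

For independent, bounded, nondegenerate integer attributes, we have shown that the moments up to order $r$, published with small relative error $\tau$, expose clusters of up to order $d^{r-1}\min\{\log(1/\tau),\log d\}$ records. The intruder needs no side knowledge, and this order is optimal. Up to a constant factor, reconstruction becomes possible as soon as the release carries as many bits as the cluster.

Several questions remain open. We do not compute the constants, and we do not determine a sharp threshold. The reconstruction is approximate even when the moments are exact, and for even $r$ we do not rule out reflections in general. Finally, the attack is an exhaustive search, and [18] suggests that for $r\geqslant3$ efficient attacks may stop well short of the threshold.
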